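# Cancelling Strong Nonlinear Interference in the Dirty Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

### Abstract

A Gaussian multiple access channel with $K\ge2$ transmitters and output in $\mathbb R^d$ is disturbed by an interference $Af(S_1,\dots,S_K)$. The states $S_i\in\mathbb R^d$ are independent and have densities, and each is known to one transmitter. The map $f$ is real analytic, and none of its partial Jacobians is identically singular. It is shown that the limit $A\to\infty$ is governed by one integer $r$: the number of independent functions $k$ for which $k\circ f$ is locally a sum of functions of the individual states. The sum capacity tends to zero if $r=0$, and it stays bounded away from zero if $r\ge1$. If the transmitters share the message and confer at a finite rate, and the receiver overhears what they say about the states, the capacity tends to $\frac r2\ln(1+P_\Sigma/r)$ as first $A$ and then the conference rate grow. Here $P_\Sigma$ is the coherently combined power. The product $S_1S_2$ has $r=1$, so the capacity of the additive-multiplicative channel does not vanish under strong Gaussian states, contrary to a prediction of Philosof, Zamir, Erez and Khisti. Finally, for a scalar non-additive polynomial of Gaussian states and no conference, the capacity exceeds the rate of treating interference as noise by at most $\ln\ln(3+P_\Sigma)+O(1)$.

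## I. Introduction

The subject of this paper is the multiple access channel (MAC)

$$Y=X_1+\dots+X_K+A f(S_1,\dots,S_K)+Z. \tag{1}$$

The noise $Z$ is Gaussian, the input $X_i$ has power at most $P_i$, and the state $S_i$ is known non-causally to transmitter $i$ only. We ask which functions $f$ allow communication when the amplitude $A$ is large.

A single transmitter that knows the whole interference loses nothing to it [2], [3], [4]. For $f=s_1+s_2$, Philosof, Zamir, Erez and Khisti [1] showed that lattice strategies achieve positive rates that do not depend on $A$. In their closing section they suggested that this is special to additive interference. They predicted that the capacity tends to zero for $f=s_1s_2$, and that most channels with strong distributed states suffer a large loss [1, Sec. IX].

We answer the question for real analytic $f$, under the assumptions (A1) and (A2) of Section II. The answer depends on the local identities

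$$k\big(f(s_1,\dots,s_K)\big)=a_1(s_1)+\dots+a_K(s_K). \tag{2}$$

Let $r$ be the number of independent non-constant functions $k$ that satisfy such an identity, and let $P_\Sigma=(\sum_i\sqrt{P_i})^2$. We prove the following.

- The sum capacity tends to zero as $A\to\infty$ if and only if $r=0$. Thus additivity, after a change of coordinates at the receiver, is necessary as well as sufficient.
- With a common message and a conference of any fixed finite rate, the limiting capacity is at most $\frac r2\ln(1+P_\Sigma/r)$, the capacity of $r$ clean dimensions. This value is approached as the conference rate grows, provided that the receiver overhears the exchange about the states, or that the functions $k$ are globally defined.
- For a scalar non-additive polynomial $f$, states with bounded densities and finite moments, and no conference, the limiting capacity is at most $\ln\ln(3+P_\Sigma)+O(1)$.

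The general prediction of [1] is therefore right, since almost every polynomial of a given degree at least two in two scalar states has $r=0$. The specific prediction fails for Gaussian states, because $\ln|s_1s_2|=\ln|s_1|+\ln|s_2|$. The distinction is delicate. For any $c\ne0$, the limiting capacity is positive for $s_1+s_2+cs_1s_2$, and it is zero for $s_1+s_2+cs_1^2s_2$.

Wang [5] found the capacity region of the additive channel with conferencing to within a constant gap. Zamir [6] discussed a finite-alphabet version of the multiplicative channel. Padakandla and Pradhan [7] applied coset codes to discrete non-additive examples. Rini and Shamai [8] studied a product interference with one factor known at the receiver. We know of no earlier result that decides whether the capacity of (1) vanishes for $f=s_1s_2$, or that classifies the functions $f$.

Several ideas come from other areas. Identities of the form (2) are the abelian relations of web geometry [10]. They give the exceptional cases of the Elekes–Rónyai theorem [11], and they underlie nomographic computation over a MAC [9]. For three functions in the plane, the absence of such a relation suppresses high frequencies, as shown by Joly, Métivier and Rauch [12] and by Christ [14]; see also Bourgain [13]. From [14] we take the plan of expanding locally in Fourier series, separating large from small coefficients, and reducing to a sublevel set bound. A coding converse needs more, namely an estimate that decays exponentially in the block length at a fixed $A$. Lemma 2 provides it. Its role resembles that of direct product theorems for discrepancy [15].

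Section II defines the model and the integer $r$. Section III proves the outer bound, and Section IV gives the transmission schemes. Section V treats polynomial interference at high SNR, and Section VI is a summary. The longer proofs are in the appendices.

## II. Problem Formulation

### A. The Channel Model

In (1) we take $K\ge2$, inputs and output in $\mathbb R^d$, and $Z\sim\mathcal N(0,I_d)$. States and noise are independent, and i.i.d. over time. Bold letters denote sequences of length $n$, and the power constraints are $|\mathbf x_i|^2\le nP_i$ with $P_i>0$. Rates are in nats, under the average error criterion. We assume throughout:

**(A1)** The states $S_1,\dots,S_K$ are independent, and $S_i$ has a density on an open connected set $\Omega_i\subset\mathbb R^d$.

**(A2)** The map $f:\Omega=\prod_i\Omega_i\to\mathbb R^d$ is real analytic. For each $i$, the determinant of the $d\times d$ matrix $L_i(s)=\partial f/\partial s_i$ is not identically zero.

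For $d=1$, the second part of (A2) only says that $f$ depends on every state. Let $\Omega^\circ$ be the set where all the $L_i$ are invertible. It is open and has full measure. We write $S=(S_1,\dots,S_K)$ and $\partial_i=\partial/\partial s_i$.

We use three capacities.

*1) No cooperation:* $C_{\rm sum}(A)$ is the sum capacity with independent messages.

*2) Conferencing:* All encoders know the message. Before transmitting, they take turns writing on a common board, in an order determined by the board. In a first phase, each entry depends on the writer's state sequence and on the earlier entries. In a second phase it may also depend on the message. For each message there are at most $e^{n\Gamma}$ possible transcripts. The input $\mathbf X_i$ is a function of $\mathbf S_i$, the message and the transcript. The capacity is $C_\Gamma(A)$.

*3) Overheard conferencing:* $C^+_\Gamma(A)$ is the capacity when the receiver also sees the first phase.

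Clearly $C_{\rm sum}\le C_0\le C_\Gamma\le C_\Gamma^+$. We put

$$\mathsf C(t,P)=\frac t2\ln\Big(1+\frac Pt\Big),\qquad \mathsf C(0,P)=0 .$$

This function is continuous and increasing in $t$. Without interference, the common message capacity is $\mathsf C(d,P_\Sigma)$.

### B. The Rank of the Interference

A *relation* at $s\in\Omega^\circ$ is a real analytic function $k$, defined near $f(s)$, such that (2) holds near $s$ for some functions $a_i$. Define the subspace

$$\mathcal V(s)=\{\nabla k(f(s)):\ k\text{ is a relation at }s\}\subset\mathbb R^d,$$

and let $\Pi_s$ be the orthogonal projection onto $\mathcal V(s)^\perp$.

**Lemma 1.** *The dimension $r$ of $\mathcal V(s)$ is the same at all $s\in\Omega^\circ$, and $\Pi_s$ is continuous on $\Omega^\circ$.*

*Proof:* See Appendix I. □

We call $r$ the *rank* of $f$. We say that the relations are *global* if there are an open set $\mathcal O$ with $\Pr(f(S)\in\mathcal O)=1$ and an analytic submersion $k:\mathcal O\to\mathbb R^r$ such that $\partial_i\partial_l(k\circ f)=0$ on $f^{-1}(\mathcal O)$ for all $i\ne l$.

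**a)** Let $d=1$ and $K=2$. A non-constant relation gives $\partial_1f/\partial_2f=a_1'(s_1)/a_2'(s_2)$. Conversely, such a factorization makes $a_1+a_2$ locally a function of $f$. This is the classical criterion

$$r=1\iff \partial_1\partial_2\ln|\partial_1f/\partial_2f|\equiv0 . \tag{3}$$

It fails for $s_1^2+s_1s_2+s_2^2$, and for $s_1+s_2+cs_1^2s_2$ with $c\neq0$. Since (3) is an algebraic condition on the coefficients, it fails for almost every polynomial of a given degree at least two.

**b)** The functions $s_1s_2$ and $s_1+s_2+cs_1s_2$ have rank one. Their relations $\ln|y|$ and $\ln|1+cy|$ are global.

**c)** The product of two complex states has $r=d=2$. A branch of the logarithm on the slit plane gives global relations.

**d)** The product of two real $m\times m$ matrices has $d=m^2$ and $r=1$, with the global relation $\ln|\det y|$. Indeed, a relation at $(I,I)$ with $k(I)=0$ is a local homomorphism. Its differential annihilates commutators, so it is a multiple of the trace.

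## III. Outer Bound

**Theorem 1 (outer bound).** *Under (A1) and (A2), for every $\Gamma<\infty$,*

$$\limsup_{A\to\infty}C_\Gamma^+(A)\le\mathsf C(r,P_\Sigma). \tag{4}$$

*Moreover, if $R>\mathsf C(r,P_\Sigma)$ and $A$ is large enough, then the probability of correct decoding at rate $R$ tends to zero with the block length.*

The idea is that the encoders cannot distinguish the true channel from one with a large extra noise in the directions $\mathcal V(S)^\perp$. The next lemma makes this precise. We write $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma 2 (decomposition of the interference).** *Fix $\sigma>0$ and $\epsilon,\eta\in(0,1)$. Let $Z'\sim\mathcal N(0,\epsilon I_d)$ and $\tilde Z\sim\mathcal N(0,I_d)$ be independent of each other and of $S$. Let $\mu$ and $\mu_\sigma$ be the laws of*

$$(S,\ Af(S)+Z')\qquad\text{and}\qquad(S,\ Af(S)+Z'+\sigma\Pi_S\tilde Z).$$

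*For all large $A$ there is a decomposition $\mu=\mu_\sigma+\nu+\rho$, with $\|\nu\|\le2$ and $\|\rho\|\le\epsilon$, such that*

$$\Big|\int\phi_0(\mathbf y)\prod_{i=1}^K\phi_i(\mathbf s_i)\,d\nu^{\otimes m}(\mathbf s,\mathbf y)\Big|\le\eta^m \tag{5}$$

*for every $m\ge1$ and all Borel functions $\phi_0$ on $\mathbb R^{dm}$ and $\phi_i$ on $\Omega_i^m$ that are bounded by one in modulus.*

*Proof:* See Appendix II. □

*Proof of Theorem 1:* Fix $R>\mathsf C(r,P_\Sigma)$. Choose $\alpha>1$, $\tau>0$ and $\sigma$ so that

$$R'=\mathsf C(r+d\tau,\ \alpha^2P_\Sigma)+\frac{\alpha P_\Sigma}{2\sigma^2}<R .$$

Put $\theta=1-1/\alpha$ and $\kappa=e^{\epsilon}\epsilon^{-\epsilon}(1+3\epsilon)$. Since $\kappa\to1$ as $\epsilon\to0$, we can choose $\epsilon\in(0,\theta]$ with

$$\kappa<e^{\theta(R-R')},\qquad 2\kappa(3\epsilon)^\tau<1. \tag{6}$$

Consider a code with $e^{nR}$ messages and probability of correct decoding $P_c$.

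**a)** *Reduction to product sets.* Round every coordinate of every input toward zero, to a multiple of $\sqrt{\epsilon/d}/K$. This preserves the power constraints. It changes the total input by a vector of squared norm at most $n\epsilon$. By Chebyshev's inequality, the Gaussian likelihood ratio of this shift exceeds $e^{n\epsilon}$ with probability at most $4/(n\epsilon)$. Hence

$$P_c\le e^{n\epsilon}P_c'+o(1), \tag{7}$$

where $P_c'$ refers to the rounded code.

For a fixed message $w$, the state sequences that produce a given transcript form a product set. On this set, each rounded input depends on one state sequence and takes at most exponentially many values. Thus $\Omega^n$ splits into at most $e^{n\Gamma'}$ product sets $\mathcal R$, on each of which the total input $\mathbf x_{w,\mathcal R}$ and the decoding set $\mathcal D_{w,\mathcal R}$ are fixed. Here $\Gamma'$ does not depend on $A$ or $n$, and $|\mathbf x_{w,\mathcal R}|^2\le nP_\Sigma$. Write $Z=Z'+Z''$ with $Z''\sim\mathcal N(0,(1-\epsilon)I_d)$. Then

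$$P_c'=e^{-nR}\sum_{w,\mathcal R}\int 1_{\mathcal R}(\mathbf s)\Pr\big(\mathbf x_{w,\mathcal R}+\mathbf y+\mathbf Z''\in\mathcal D_{w,\mathcal R}\big)\,d\mu^{\otimes n}(\mathbf s,\mathbf y). \tag{8}$$

**b)** *Change of channel.* Choose $\eta$ with $4\eta^\epsilon e^{\Gamma'+\epsilon}<1$, and let $A$ be large enough for Lemma 2. Expand

$$\mu^{\otimes n}=\sum_{J\subset\{1,\dots,n\}}\nu^{\otimes J}\otimes(\mu_\sigma+\rho)^{\otimes J^c}.$$

If $|J|>\epsilon n$, fix the letters outside $J$ and apply (5). There are at most $2^n$ sets $J$, and $\|\mu_\sigma+\rho\|\le2$. So these terms contribute at most $(4\eta^\epsilon e^{\Gamma'})^n$ to (8).

The sum of the remaining terms is dominated by $\epsilon^{-\epsilon n}\lambda^{\otimes n}$, where

$$\lambda=\mu_\sigma+|\rho|+\epsilon|\nu|,\qquad\|\lambda\|\le1+3\epsilon .$$

Together with (7), this gives

$$P_c\le\kappa^nP_c''+o(1), \tag{9}$$

where $P_c''$ is the expression (8) with $\mu$ replaced by $\lambda/\|\lambda\|$.

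**c)** *The new channel.* The law $\lambda/\|\lambda\|$ is a mixture. A letter is either *good* and drawn from $\mu_\sigma$, or *bad*, which has probability at most $3\epsilon$. More than $\tau n$ bad letters occur with probability at most $2^n(3\epsilon)^{\tau n}$. Suppose that there are at most $\tau n$.

Condition on the states, on the set of bad letters, on $y$ in the bad letters, and on $Z'$ in the good ones. What remains is a Gaussian channel with deterministic codewords and disjoint decoding sets. The noise variance is $v=1-\epsilon\ge1/\alpha$ on a subspace of dimension $m\le n(r+d\tau)$, and it is at least $\sigma^2$ on the complement.

We apply Arimoto's argument [16]. The Rényi divergence of order $\alpha$ satisfies

$$\begin{aligned}D_\alpha\big(\mathcal N(x,v)\,\|\,\mathcal N(0,v+p)\big)&=\frac12\ln\frac{v+p}v-\frac1{2(\alpha-1)}\ln\frac{v+\alpha p}{v+p}+\frac{\alpha x^2}{2(v+\alpha p)}\\&\le\frac12\ln\frac{v+p}v+\frac{\alpha x^2-p}{2(v+\alpha p)} .\end{aligned}$$

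Let $Q$ be the output law for a white Gaussian input on the subspace, of variance $p=\alpha nP_\Sigma/m$ (zero input if $m=0$). The output law $Q_w$ of each codeword then has

$$D_\alpha(Q_w\|Q)\le\frac m2\ln\Big(1+\frac pv\Big)+\frac{\alpha nP_\Sigma}{2\sigma^2}\le nR'.$$

By Hölder's inequality, $Q_w(\mathcal D)\le(e^{nR'}Q(\mathcal D))^\theta$ for every set $\mathcal D$. Averaging over the disjoint decoding sets with Jensen's inequality gives

$$P_c''\le 2^n(3\epsilon)^{\tau n}+e^{-n\theta(R-R')} .$$

By (6) and (9), $P_c\to0$. □

## IV. Companded Transmission

Both schemes apply a relation $k$ at the receiver. With $F=f(S)$, a Taylor expansion gives

$$Ak(Y/A)=\sum_iAa_i(S_i)+\nabla k(F)\cdot\Big(\sum_iX_i+Z\Big)+o(1). \tag{10}$$

This is an additive dirty MAC with a fading gain $\nabla k(F)$. The receiver knows the gain approximately, but a single encoder may not even know its sign.

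### A. Transmission without Cooperation

**Theorem 2 (positivity).** *Assume (A1) and (A2). If $r=0$, then $C_{\rm sum}(A)\to0$ as $A\to\infty$. If $r\ge1$, then $\liminf_{A\to\infty}C_{\rm sum}(A)>0$, and strategies that use only the current state suffice.*

*Proof:* The first claim follows from Theorem 1. For the second, let $k$ be analytic on an open set $\mathcal O$. Suppose that (2) holds on a product set $\mathcal B=\prod_i\mathcal B_i$ with $f(\mathcal B)\subset\mathcal O$. Fix $v\in\mathbb R^d$ with $|v|^2\le\min_iP_i$. Let $\Theta_1,\dots,\Theta_K$ be independent uniform phases with sum $\Theta$, and set

$$X_i=v\,1_{\mathcal B_i}(S_i)\,\operatorname{sgn}\cos\big(Aa_i(S_i)-\Theta_i\big). \tag{11}$$

For a real continuous $\psi$ with compact support in $\mathcal O$, put $\chi(Y)=\psi(Y/A)e^{\mathrm iAk(Y/A)}$. By bounded convergence,

$$\chi(Y)-\psi(F)\exp\Big(\mathrm iAk(F)+\mathrm i\nabla k(F)\cdot\big(\textstyle\sum_iX_i+Z\big)\Big)\to0\quad\text{in }L^1 .$$

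For real $b$ and $\varphi$ we have

$$\mathbb E\big[e^{\mathrm ib\operatorname{sgn}\cos(\varphi-\Theta_i)}e^{-\mathrm i\Theta_i}\big]=\frac{2\mathrm i}\pi\,e^{-\mathrm i\varphi}\sin b .$$

Condition on $S$, and average over the phases and the noise. The average is zero if some $S_i\notin\mathcal B_i$. On $\mathcal B$, the rapidly varying phases cancel by (2). Therefore

$$\mathbb E\big[\chi(Y)e^{-\mathrm i\Theta}\big]\to\mathrm i^K\,\mathbb E\big[1_{\mathcal B}(S)\psi(F)g(F)\big],$$

where

$$g(y)=e^{-|\nabla k(y)|^2/2}\Big(\frac2\pi\sin\big(v\cdot\nabla k(y)\big)\Big)^K .$$

Apply the Donsker–Varadhan inequality with the test function $2\operatorname{Re}(\mathrm i^{-K}\chi(Y)e^{-\mathrm i\Theta})$. The mean of its exponential over an independent uniform $\Theta_1$ is the Bessel value $I_0(2|\chi|)\le e^{|\chi|^2}$. Hence

$$\liminf_{A\to\infty}I(\Theta_1;Y\mid\Theta_2,\dots,\Theta_K)\ge2\,\mathbb E\big[1_{\mathcal B}(S)\psi(F)g(F)\big]-\mathbb E\,\psi(F)^2. \tag{12}$$

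For each $A$, fix values of $\Theta_2,\dots,\Theta_K$ that do at least as well as the average. Then $\Theta_1\to Y$ is a memoryless channel whose inputs all meet the power constraints. So user 1 can achieve the mutual information in (12).

Now let $r\ge1$. Take $s\in\Omega^\circ$ in the support of $S$, a relation with $\nabla k(f(s))\neq0$, and a small box $\mathcal B$ around $s$. Let $v$ be a small multiple of this gradient, so that $g(f(s))\ne0$. Let $\psi$ be $g$ times a bump at $f(s)$ of small positive height. Then the right side of (12) is positive. □

**Corollary 1 (multiplicative interference).** *Let $f=s_1s_2$, let the scalar states be independent with densities, and let $P=\min\{P_1,P_2\}$. For every $\lambda>0$,*

$$\liminf_{A\to\infty}C_{\rm sum}(A)\ge\frac{16}{\pi^4}\,\mathbb E\left[\exp\Big(-\frac{\lambda^2}{S_1^2S_2^2}\Big)\sin^4\frac{\lambda\sqrt P}{S_1S_2}\right]>0. \tag{13}$$

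*With $\lambda=P^{-1/4}$, the bound tends to $6/\pi^4$ nat, about $0.089$ bit, as $P\to\infty$.*

*Proof:* In (12) take $k(y)=\lambda\ln|y|$, $\mathcal O=\mathcal B_i=\mathbb R\setminus\{0\}$ and $v=\sqrt P$, and let $\psi(F)\to g(F)$ in $L^2$. The last claim follows from the Riemann–Lebesgue lemma, since $\sin^4$ has mean $3/8$. □

Gaussian states of variances $Q_1,Q_2$ correspond to $A=\sqrt{Q_1Q_2}$. So (13) disproves the prediction of [1, Sec. IX] for strong Gaussian states. The strategy (11) uses the value of $A$, and we make no claim about arbitrary state sequences.

### B. Transmission with Conferencing

A conference of fixed rate lets the encoders learn the gain in (10), and the sum of the companded states modulo a large cube. This is enough to meet the outer bound.

**Theorem 3 (capacity with conferencing).** *Under (A1) and (A2),*

$$\lim_{\Gamma\to\infty}\liminf_{A\to\infty}C^+_\Gamma(A)=\lim_{\Gamma\to\infty}\limsup_{A\to\infty}C^+_\Gamma(A)=\mathsf C(r,P_\Sigma). \tag{14}$$

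*If $r=0$ or the relations are global, then (14) also holds for $C_\Gamma$.*

*Proof:* The converse is Theorem 1, so let $r\ge1$. Fix $\delta\in(0,1/2)$. By Lemma 1 there are finitely many non-overlapping closed dyadic cubes $\beta\subset\Omega^\circ$, whose union $\mathcal C$ has probability at least $1-\delta$, with the following property. Near $f(\beta)$ there is an analytic submersion $k^\beta$ into $\mathbb R^r$ with $k^\beta\circ f=\sum_ia_i^\beta$ on $\beta$.

The receiver will use $\beta$ only to select $k^\beta$. If the relations are global, we take the cubes inside $f^{-1}(\mathcal O)$ and $k^\beta=k$, so the receiver need not hear anything. We now drop the superscript. Put $G(y)=Dk(y)$ and $E(y)=(G(y)G(y)^T)^{-1/2}$. Modify $E$ away from the compact range of $f$ in question so that it is bounded and continuous on $\mathbb R^d$.

*The conference.* Fix $M$ and $\delta'>0$. For each letter, the encoders first announce finely quantized states. This tells them whether $S\in\mathcal C$. If so, it also gives them the cube, and a point $\hat S$ in it within $\delta'$ of $S$. They then announce quantized values of $Aa_i(S_i)$ modulo $M\mathbb Z^r$. Adding these gives $\Phi\in[0,M)^r$ within $\delta'$ of $Ak(F)$ modulo $M\mathbb Z^r$. The number of values of the transcript $T$ of one letter is finite and does not depend on $A$.

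*The code.* The encoders act as one Gel'fand–Pinsker encoder with state $T$, and send $X_i=\sqrt{P_i/P_\Sigma}\,X$. Put $p=P_\Sigma/r$ and $\alpha=p/(1+p)$, and let $\xi\sim\mathcal N(0,pI_r)$ be independent of $(S,Z)$. With $\hat G,\hat E$ evaluated at $f(\hat S)$, we use Costa's choice [2] of input and auxiliary variable:

$$X=\hat G^T\hat E\,\xi,\qquad V=\xi+\alpha\hat E\,\Phi .$$

Outside $\mathcal C$ we set $X=0$ and $V=\xi$. Then $\mathbb E|X|^2\le P_\Sigma$. Let $\tilde Y$ be the receiver's observation, which is $(Y,\beta)$ or $Y$. The Gel'fand–Pinsker theorem [3], in its usual form with a power constraint, gives the achievable rate

$$I(V;\tilde Y)-I(V;T)=h(\xi)-h(V\mid\tilde Y). \tag{15}$$

*The rate.* Let $A\to\infty$ and $\delta'\to0$, in any manner. The receiver forms $\Psi=Ak(Y/A)\bmod M\in[0,M)^r$, with $\Psi=0$ where $k$ is undefined. On $\mathcal C$, let $J\in\mathbb Z^r$ minimize

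$$|\Psi+MJ-\Phi-G(F)(X+Z)|,$$

and put $\hat V=\alpha E(Y/A)(\Psi+MJ)$. Outside $\mathcal C$ put $J=0$ and $\hat V=0$. The minimum is bounded, and by (10) it tends to zero in probability. Hence on $\mathcal C$,

$$V-\hat V\to(1-\alpha)\xi-\alpha E(F)G(F)Z\quad\text{in }L^2 .$$

The rows of $E(F)G(F)$ are orthonormal, so the limit has variance $p/(1+p)$ per coordinate. Also

$$h(V\mid\tilde Y)\le h(V-\hat V)+H(J)+H_b(\delta),$$

where $H_b$ is the binary entropy. The Gaussian bound on $h(V-\hat V)$ shows that (15) is at least

$$\frac r2\ln\frac{1+p}{1+\delta(1+p)}-H(J)-H_b(\delta)-o(1).$$

On each cube $k(F)$ has a density, so $\Phi$ is asymptotically uniform. Up to a vanishing error, $J\ne0$ requires that $\Phi$ lie within $|G(F)(X+Z)|$ of the boundary of $[0,M)^r$. So the limiting probability of $J\neq0$ tends to zero as $M\to\infty$. Since $J$ has a bounded second moment, the same holds for $H(J)$. Choosing $\delta$, then $M$, then $\delta'$ fixes a finite $\Gamma$ whose rate is as close to $\mathsf C(r,P_\Sigma)$ as desired for all large $A$. □

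For real or complex multiplicative interference, a large but fixed conference rate therefore recovers almost the full interference-free capacity. For a product of matrices it recovers exactly one of the $m^2$ dimensions.

## V. Polynomial Interference at High SNR

Without a conference, the unknown gain in (10) is costly. For scalar polynomials the loss can be bounded at every amplitude.

**Theorem 4.** *Let $d=1$, and let $f$ be a polynomial that is not of the form $\sum_ia_i(s_i)$. Let the states be independent, with bounded densities and finite moments of all orders. There is a constant $c$, depending only on $f$ and the state laws, such that for all $A\ge1$ and all powers,*

$$\frac12\ln\Big(1+\frac{P_\Sigma}{A^2}\Big)-c\le C_{\rm sum}(A)\le C_0(A)\le\frac12\ln\Big(1+\frac{P_\Sigma}{A^2}\Big)+\ln\ln(3+P_\Sigma)+c. \tag{16}$$

*Proof:* See Appendix III. □

**Corollary 2 (three regimes).** *Let $f$ be a scalar polynomial that depends on each of $K\ge2$ independent Gaussian states, and let $P_i=P$ for all $i$. Exactly one of the following holds.*

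1. *$f$ is additive, and $C_{\rm sum}(A)=\frac12\ln(1+P)+O(1)$ uniformly in $A$.*
2. *$f$ is not additive and $r=1$. Then $0<\liminf_AC_{\rm sum}(A)\le\limsup_AC_{\rm sum}(A)\le\ln\ln(3+P)+O(1)$.*
3. *$r=0$, and $C_{\rm sum}(A)\to0$ as $A\to\infty$.*

*Proof:* In the additive case, lattice strategies achieve $\frac12\ln(1/K+P)$ for any interference [1, Corollary 6], and the interference-free capacity is an upper bound. The other cases follow from Theorems 2 and 4. □

## VI. Summary

For analytic interference satisfying (A1) and (A2), communication survives the strong interference limit exactly when some non-constant function of the interference is locally additive in the states. With enough finite-rate cooperation, in the sense of Theorem 3, the number of independent such functions is the number of clean dimensions.

Two questions remain open. The proof of Theorem 1 uses compactness, so it gives no rate of convergence in $A$. In the second regime of Corollary 2, we do not know whether the limiting capacity is bounded in $P$.

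## Appendix I: Proof of Lemma 1

Consider the following linear system for a function $w$ with values in $\mathbb R^d$:

$$\partial_l(L_i^Tw)=0\quad(i\ne l),\qquad\qquad\partial_lw=(\partial_1w)L_1^{-1}L_l\quad(\text{all }l). \tag{17}$$

Locally, the first equations say that $L_i^Tw$ depends only on $s_i$. The second say that $w$ depends only on $f(s)$.

**a)** *The analytic solutions near $s^\circ\in\Omega^\circ$ are the functions $\nabla k\circ f$, where $k$ is a relation.* These functions clearly solve (17). Conversely, a solution has the form $w=\omega\circ f$, because $f$ is a submersion. The first equations with $\{i,l\}=\{1,2\}$ give, for all vectors $u_1,u_2$,

$$(D\omega\,L_2u_2)\cdot L_1u_1=-\omega\cdot\partial_1\partial_2f[u_1,u_2]=(D\omega\,L_1u_1)\cdot L_2u_2 .$$

So $D\omega$ is symmetric and $\omega=\nabla k$. The mixed derivatives of $k\circ f$ vanish by (17), which gives (2).

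**b)** *Local solutions extend.* Let $\mathcal M$ be the field of quotients of analytic functions on $\Omega$. An element of $\mathcal M$ that vanishes on a set of positive measure is zero. Let $\mathcal W$ be the space of solutions of (17) in $\mathcal M^d$. For $v\in\mathbb R^d$, and $t=(t_2,\dots,t_K)$ with $\det L_2(\cdot,t)\not\equiv0$, define the element of $\mathcal M^d$

$$w_{t,v}(s)=L_1(s)^{-T}L_1(s_1,t)^TL_2(s_1,t)^{-T}v . \tag{18}$$

By the first equations in (17), a solution near $s^\circ$ equals $w_{t,v}$, where $t=(s_2^\circ,\dots,s_K^\circ)$ and $v=L_2(s^\circ)^Tw(s^\circ)$. So it is determined by $w(s^\circ)$, and it is the restriction of a unique element of $\mathcal W$.

**c)** *Every $w\in\mathcal W$ is analytic on $\Omega^\circ$.* A quotient of analytic functions on a connected open set is constant if its derivative vanishes. Hence $L_2^Tw(\cdot,t)$ is constant for almost every $t$, and $L_1^Tw(s_1,\cdot)$ is constant for almost every $s_1$. So for almost every $t$ we have $w=w_{t,v}$ with some $v$. Choosing such a $t$ close to $(s^\circ_2,\dots,s^\circ_K)$ shows that $w$ is analytic near $s^\circ$.

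Thus $w\mapsto w(s)$ is an isomorphism from $\mathcal W$ onto $\mathcal V(s)$ for every $s\in\Omega^\circ$. A basis of $\mathcal W$ gives a continuous basis of $\mathcal V(s)$. □

## Appendix II: Proof of Lemma 2

We first show that a frequency on which all parties approximately agree must be close to $\mathcal V(s)$. We then turn this into a bound on a multilinear form with a nonnegative kernel. Such a bound passes to tensor powers.

### A. Approximate Relations

**Lemma 3.** *Let $\mathcal K\subset\Omega^\circ$ be compact and $a,b>0$. Given Borel maps $\omega_0:\mathbb R^d\to\mathbb R^d$ and $\omega_i:\Omega_i\to\mathbb R^d$, let $\mathcal E$ be the set of $s\in\mathcal K$ such that*

$$|\omega_0(f(s))|\le b,\qquad|\Pi_s\omega_0(f(s))|\ge a,\qquad|L_i(s)^T\omega_0(f(s))-\omega_i(s_i)|\le\delta\ \text{ for all }i .$$

*Then $\Pr(S\in\mathcal E)\to0$ as $\delta\to0$, uniformly in the maps.*

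*Proof:* Otherwise there are $\delta_m\to0$ and maps $\omega_i^m$ whose sets $\mathcal E_m$ have probability at least $q>0$. Apply the Cauchy–Schwarz inequality with two independent copies of $(S_2,\dots,S_K)$. It gives a point $t^m$ such that

$$\mathcal E_m'=\{s\in\mathcal E_m:\ (s_1,t^m)\in\mathcal E_m\}$$

has probability at least $q^2$. Put $v^m=\omega_2^m(t^m_2)$. The defining inequalities at $s$ and at $(s_1,t^m)$ give

$$\omega_0^m(f(s))=w_{t^m,v^m}(s)+O(\delta_m)\qquad\text{on }\mathcal E_m' .$$

The pairs $(t^m,v^m)$ lie in a compact set, so we may assume that they converge to $(t,v)$. For large $m$ and $s\in\mathcal E_m'$, the point $(s_1,t)$ lies in a fixed compact neighborhood of $\mathcal K$ inside $\Omega^\circ$. Hence $w=w_{t,v}$ is well defined, and uniformly on $\mathcal E'_m$,

$$w(s)=\omega_0^m(f(s))+o(1),\qquad L_i(s)^Tw(s)=\omega_i^m(s_i)+o(1). \tag{19}$$

Let $g$ be a component of $w$ and $\pi=f$, or let $g$ be a component of $L_i^Tw$ and $\pi(s)=s_i$. Suppose that $dg$ does not vanish identically on the kernel of $d\pi$. Since $g\in\mathcal M$, the map $(\pi,g)$ then has rank $d+1$ almost everywhere, so $(\pi(S),g(S))$ has a density. By dominated convergence,

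$$\mathbb E\,\sup_z\Pr\big(|g(S)-z|\le\delta\ \big|\ \pi(S)\big)\to0\qquad(\delta\to0).$$

This contradicts (19). So $w$ solves (17), and by Appendix I we have $\Pi_sw(s)=0$. Now (19) contradicts $|\Pi_s\omega_0^m(f(s))|\ge a$. □

### B. A Nonnegative Form

Because $K\ge2$, the pair $(f(S),S_i)$ has a density. Its law is therefore absolutely continuous with respect to the product of its marginals. Choose a compact $\mathcal K\subset\Omega^\circ$, with $\Pr(S\notin\mathcal K)\le\epsilon/4$, on which these $K$ Radon–Nikodym derivatives are bounded. For nonnegative $u,u'$ we then have

$$\mathbb E\big[1_{\mathcal K}(S)\,u(f(S))\,u'(S_i)\big]\le c\;\mathbb E\,u(f(S))\;\mathbb E\,u'(S_i). \tag{20}$$

Let $U_1,\dots,U_K$ be i.i.d., with a smooth density supported in $[-\frac12,\frac12]^d$. The function $\gamma(z)=|\mathbb E\,e^{2\pi\mathrm iz\cdot U_1}|$ decays faster than any power of $|z|$. Fix $B$ such that $|\sum_iL_i(s)U_i|\le B/2-1$ for $s\in\mathcal K$. For a scale $\Lambda>0$ and $\ell\in\mathbb Z^d$, put

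$$\zeta(s,\ell)=e^{-\epsilon|\omega|^2/2}\big(1-e^{-\sigma^2|\Pi_s\omega|^2/2}\big),\qquad\omega=\frac{2\pi\ell}{\Lambda B} .$$

Write $S_0=f(S)$. For nonnegative functions $g_0,\dots,g_K$, define

$$\mathcal T(g_0,\dots,g_K)=\mathbb E\Big[1_{\mathcal K}(S)\sum_{\ell_0,\dots,\ell_K\in\mathbb Z^d}\zeta(S,\ell_0)\prod_{i=0}^Kg_i(S_i,\ell_i)\prod_{i=1}^K\gamma\Big(\frac{L_i(S)^T\ell_0}B-\ell_i\Big)\Big],$$

and $\|g_i\|_2^2=\mathbb E\sum_\ell g_i(S_i,\ell)^2$. This form does not involve $A$.

**Lemma 4.** *For all large $\Lambda$, $\ \mathcal T(g_0,\dots,g_K)\le\eta\prod_{i=0}^K\|g_i\|_2$ for all nonnegative $g_i$.*

*Proof:* Normalize so that $\|g_i\|_2=1$, and let $N_i$ be the $\ell^2$ norm of the sequence $g_i(S_i,\cdot)$. Constants $c$ below do not depend on $\Lambda$ or on the $g_i$.

The matrices $L_i(s)^{-1}$ are bounded on $\mathcal K$. So the array $\gamma(L_i(s)^T\ell_0/B-\ell_i)$ has bounded row and column sums, and it acts boundedly on $\ell^2$ and on $\ell^\infty$. Hence the inner sum in $\mathcal T$ is at most $c$ times the $\ell^2$ norms of any two of the $K+1$ sequences, times the $\ell^\infty$ norms of the others. In particular it is at most $c\prod_{i=0}^KN_i$.

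*Large norms.* By independence, $\mathbb E\prod_{i\ge1}N_i^2=1$. For $i\ge1$ and $M\ge1$, the Cauchy–Schwarz inequality and (20) give

$$\mathbb E\Big[1_{\mathcal K}1_{\{N_i>M\}}\prod_{l=0}^KN_l\Big]\le\big(\mathbb E[1_{\mathcal K}1_{\{N_i>M\}}N_0^2]\big)^{1/2}\le c/M .$$

Also $M^K\,\mathbb E[N_01_{\{N_0>M^{K+1}\}}]\le1/M$. At a cost of $c/M$ we may therefore assume that $N_i\le M$ for $i\geq1$ and $N_0\le M^{K+1}$. Fix $M$ so that this cost is at most $\eta/3$.

*Small entries.* Delete all entries smaller than a threshold $\tau$. There are at least three sequences, so the deleted part can be measured in $\ell^\infty$. The cost is at most $c(M)\tau$. Fix $\tau$ so that this is at most $\eta/3$.

*The rest.* Each sequence now has at most $M^{2K+2}/\tau^2$ nonzero entries, each at most $M^{K+1}$. List their positions by Borel functions. What remains of $\mathcal T$ is at most $c(M,\tau)$ times

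$$\sup\ \mathbb E\Big[1_{\mathcal K}(S)\,\zeta(S,\ell_0(S_0))\prod_{i=1}^K\gamma\Big(\frac{L_i(S)^T\ell_0(S_0)}B-\ell_i(S_i)\Big)\Big], \tag{21}$$

where the supremum is over Borel maps $\ell_i$ into $\mathbb Z^d$.

Put $\omega_0=2\pi\ell_0/(\Lambda B)$, and $\omega_i=2\pi\ell_i/\Lambda$ for $i\geq1$. The integrand is at most one. Given $q>0$, it is at most $q$ unless

$$|\omega_0|\le b,\qquad|\Pi_S\omega_0|\ge a,\qquad|L_i^T\omega_0-\omega_i|\le b/\Lambda\ \text{ for all }i,$$

where $a,b>0$ do not depend on $\Lambda$. By Lemma 3, (21) tends to zero as $\Lambda\to\infty$. □

### C. The Decomposition

Let $\bar S$ have the law of $S$ and be independent of $U=(U_1,\dots,U_K)$, $Z'$ and $\tilde Z$. Put

$$\hat S=\bar S+\Lambda U/A,\qquad V=\sum_iL_i(\bar S)U_i .$$

Let $[z]$ be the reduction of $z$ modulo $\Lambda B\,\mathbb Z^d$ into the centered cube. Let $\mu'$ and $\mu_\sigma'$ be the laws, restricted to the event $\bar S\in\mathcal K$, of

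$$\big(\hat S,\ Af(\bar S)+[\Lambda V+Z']\big)\qquad\text{and}\qquad\big(\hat S,\ Af(\bar S)+[\Lambda V+Z'+\sigma\Pi_{\bar S}\tilde Z]\big).$$

Set $\nu=\mu'-\mu'_\sigma$ and $\rho=(\mu-\mu')-(\mu_\sigma-\mu_\sigma')$. Then $\mu=\mu_\sigma+\nu+\rho$ and $\|\nu\|\le2$.

*The bound on $\rho$.* The reduction $[\cdot]$ has an effect only when the noise has norm at least $\Lambda$. Fix $\Lambda$ so large that this has probability at most $\epsilon/16$ and that Lemma 4 holds.

Now let $A\to\infty$. Uniformly for $\bar S\in\mathcal K$,

$$Af(\hat S)-Af(\bar S)-\Lambda V=O(\Lambda^2/A),\qquad\Pi_{\hat S}-\Pi_{\bar S}\to0 .$$

The noise is nondegenerate because of $Z'$. So these differences change the conditional Gaussian laws by $o(1)$ in total variation. By continuity of translation in $L^1$, the law of $\hat S$ on $\{\bar S\in\mathcal K\}$ converges in total variation to the law of $S$ restricted to $\mathcal K$. Hence both $\|\mu-\mu'\|$ and $\|\mu_\sigma-\mu_\sigma'\|$ are at most $\epsilon/4+\epsilon/8+o(1)$. This gives $\|\rho\|\le\epsilon$ for large $A$.

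*The bound (5).* Extend each $\phi_i$ by zero. Fix $\bar{\mathbf S}=\mathbf s\in\mathcal K^m$, and let $\mathbf s_0=f(\mathbf s)$, letter by letter. Expand in Fourier series, the first on a cube of side $\Lambda B$ and the others on the unit cube:

$$\phi_0(A\mathbf s_0+[\mathbf z])=\sum_{\boldsymbol\ell\in\mathbb Z^{dm}}c_0(\mathbf s_0,\boldsymbol\ell)\,e^{2\pi\mathrm i\boldsymbol\ell\cdot\mathbf z/(\Lambda B)},$$

$$\phi_i(\mathbf s_i+\Lambda\mathbf u/A)=\sum_{\boldsymbol\ell\in\mathbb Z^{dm}}c_i(\mathbf s_i,\boldsymbol\ell)\,e^{-2\pi\mathrm i\boldsymbol\ell\cdot\mathbf u}.$$

By Parseval's identity, $\sum_{\boldsymbol\ell}|c_i(\mathbf s_i,\boldsymbol\ell)|^2\le1$ for $i=0,\dots,K$.

In each letter, integration against the difference of the two noise laws produces the factor $\zeta(s,\ell_0)$. Integration over $U_i$ produces a factor of modulus $\gamma(L_i(s)^T\ell_0/B-\ell_i)$. The resulting series converge absolutely. So the left side of (5) is at most $\mathcal T^{\otimes m}(|c_0|,\dots,|c_K|)$.

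Apply Lemma 4 in the first letter, with the other letters fixed. This costs a factor $\eta$ and replaces each $|c_i|$ by its $L^2$ norm over that letter. The kernel is nonnegative, so the step can be repeated in the remaining letters. The result is at most $\eta^m$, which proves (5). □

## Appendix III: Proof of Theorem 4

Gaussian codes that treat the interference as noise achieve the sum rate $\frac12\ln\big(1+\sum_iP_i/(1+A^2\operatorname{Var}f(S))\big)$. Since $\sum_iP_i\ge P_\Sigma/K$, this gives the lower bound. The upper bound is an entropic form of Córdoba's argument for planar Kakeya sets [17].

Relabel the users so that $\partial_1\partial_2f\not\equiv0$, and let $D$ be the degree of $f$. In this appendix $S$ stands for $S_1$, $T$ stands for $(S_2,\dots,S_K)$, and $j$ indexes time. We use two facts.

First, $\mathbb E\big|\ln|g(S,T)|\big|<\infty$ for every nonzero polynomial $g$. The positive part is controlled by the moments. For the negative part, factor $g$ in one variable, use the bounded density for each linear factor, and apply induction to the leading coefficient.

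Second, suppose that a polynomial $g$ of degree at most $D$ is monotone between $s$ and $s'$. Then A. A. Markov's inequality gives

$$|g'(s)|\,|s-s'|\le D^2|g(s)-g(s')|. \tag{22}$$

Let $W$ be the message. By Fano's inequality, $nR\le h(\mathbf Y)-h(\mathbf Y\mid W,\mathbf T)+o(n)$. Also $h(\mathbf Y)\le\frac n2\ln(P_\Sigma+A^2)+cn$. Fix the message. Given $\mathbf T$, the inputs of users $2,\dots,K$ can be subtracted, which leaves

$$\mathbf Y^\circ=Af(\mathbf S,\mathbf T)+\mathbf x(\mathbf S)+\mathbf Z .$$

It therefore suffices to prove

$$I(\mathbf S;\mathbf Y^\circ\mid\mathbf T)\ge n\big(\ln A-\ln\ln(3+P_1)-c\big). \tag{23}$$

The real zeros of $\partial_1f(\cdot,T_j)\,\partial_1\partial_2f(\cdot,T_j)$ almost surely cut the line into at most $2D$ intervals. Let $J_j$ be the index of the interval that contains $S_j$. Let $\mathbf S'$ be a conditionally independent copy of $\mathbf S$ given $(\mathbf Y^\circ,\mathbf T,\mathbf J)$. Then $S_j'$ lies in the same interval as $S_j$, and

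$$\mathbf Z'=\mathbf Y^\circ-Af(\mathbf S',\mathbf T)-\mathbf x(\mathbf S')$$

is standard Gaussian. Each of $\mathbf S$ and $\mathbf S'$ is independent of $\mathbf T$. By data processing and the independence of the letters,

$$\begin{aligned}I(\mathbf S;\mathbf Y^\circ\mid\mathbf T)+n\ln(2D)&\ge I(\mathbf S;\mathbf S'\mid\mathbf T)=I(\mathbf S;\mathbf S')+I(\mathbf S,\mathbf S';\mathbf T)\\&\ge\sum_j\big[I(S_j;S_j')+I(\mathbf S,\mathbf S';T_j)\big].\end{aligned} \tag{24}$$

Fix $j$, and put

$$U=A(S_j-S_j'),\qquad\Delta(t)=A[f(S_j,t)-f(S_j',t)],\qquad b=x_j(\mathbf S)-x_j(\mathbf S').$$

Then $\Delta(T_j)+b=Z_j'-Z_j$. Applying (22) to $f(\cdot,T_j)$ and to $\partial_2f(\cdot,T_j)$ gives

$$|U|\,|\partial_1f(S_j,T_j)|\le D^2|\Delta(T_j)|,\qquad|U|\,|\partial_1\partial_2f(S_j,T_j)|\le D^2|\partial_2\Delta(T_j)|. \tag{25}$$

Let $u_j=\mathbb E\ln(1+|U|)$. The first inequality in (25) yields

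$$u_j\le\tfrac12\ln\big(1+\mathbb E\,x_j(\mathbf S)^2\big)+c. \tag{26}$$

*The first term in (24).* Use the test density $\frac q2(1+|z|)^{-1-q}$ for $U$, with $q=1/(1+u_j)$. This gives

$$I(S_j;S_j')\ge h(S_j)+\ln A-u_j-\ln(1+u_j)-1-\ln2. \tag{27}$$

*The second term in (24).* Define $\Xi(t)=1$ if $|U|<1$, and $\Xi(t)=|\partial_2\Delta(t)|\,e^{-|\Delta(t)+b|}$ otherwise. For fixed $(\mathbf S,\mathbf S')$, the polynomial $\Delta$ is either constant in $t_2$ or at most $D$-to-one. The density of $S_2$ is bounded, so the integral of $\Xi$ against the law of $T$ is at most $c$. The Donsker–Varadhan inequality and the second inequality in (25) now give

$$I(\mathbf S,\mathbf S';T_j)\ge\mathbb E\ln\Xi(T_j)-c\ge\mathbb E\max\{0,\ln|U|\}-c\ge u_j-c. \tag{28}$$

The terms $u_j$ cancel in the sum of (27) and (28). So each summand in (24) is at least $\ln A-\ln(1+u_j)-c$. Now (26) and Jensen's inequality give (23). □
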